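# The price of decorrelating the noise before wavelet thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal observed in stationary Gaussian noise can be estimated by thresholding its wavelet coefficients directly, or by decorrelating the data first. Johnstone and Silverman left the comparison of these methods open. We carry it out for periodic noise with spectrum between 1 and a fixed $\kappa>1$. The competing estimators apply any non-random invertible matrix that brings the condition number of the noise down to a fixed $\lambda<\kappa$, shrink each coordinate towards zero by any rule, and invert. For each large $p$ we construct autoregressive noise of order at most $p$ for which, at sample sizes $n\ge p$, every such estimator exceeds the ideal Haar risk of some signal by a factor of order at least $p/(\log p\log\log p)$. For direct thresholding the factor is $O(\log n)$. We also find the worst-case risks over such autoregressions, up to logarithmic factors, for step functions and for Sobolev balls of integer order. They are the same for every $\lambda<\kappa$, and at $p=n$ they are those of linear smoothers. For exact whitening, a single continuous spectral density forces the linear rates up to $n^{o(1)}$. Among noise models with autocovariances bounded by $h^{-\alpha}$, which may vary with $n$, exact whitening can be forced to lose a power of $n$ on step functions if and only if $\alpha<3/2$.

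**Key Words and Phrases:** Autoregression, Level-dependent thresholding, Lower bound, Oracle inequality, Prewhitening, Restricted isometry, Spatial adaptivity.

## 1 Introduction

Consider $n$ equally spaced observations
$$Y_v=f_v+e_v,\qquad v=0,\dots,n-1,\tag{1}$$
where the noise is Gaussian with mean zero and known circulant covariance $\Gamma$. Johnstone and Silverman (1997) proved that thresholding the wavelet coefficients of $Y$, with a separate threshold at each level, comes within a factor $1+2\log n$ of an ideal risk. Their estimator makes no attempt to remove the correlation between the coefficients. In their closing remarks they raise the alternative of whitening the data first, warn that the signal may then be less sparse, and leave the comparison open.

A bad example for one filter and one wavelet would not settle the matter. A whitening transformation is determined only up to an orthogonal matrix, which one might hope to choose so as to restore sparsity. One might also hope to compromise, by removing only part of the correlation. We show that both hopes fail for suitable well-conditioned noise. For example, there is noise with condition number at most 100 for which shrinkage in *any* basis that reduces the condition number to 99 has worst-case average squared error at least $n^{-1/2-o(1)}$ on step functions. Direct thresholding achieves $O(n^{-1}\log^2n)$.

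Section 2 defines the estimators and three measures of their performance. Section 3 bounds the risk of the usual prewhitened estimator for autoregressive noise. Section 4 contains the main result, that in the worst case no decorrelating transformation improves on these bounds by more than logarithmic factors. Section 5 treats a fixed spectral density and rapidly decaying correlations.

The lower bound uses a spectrum that is high on a random half of the frequency bands and low on the rest. A coordinate that responds to only a few translates of a localised signal must weight the two halves almost equally. A decorrelating transformation has to weight them unequally, so it needs many coordinates that respond to many translates.

Earlier work on (1), such as Johnstone (1999), mainly gives positive results in models where the wavelet coefficients are already nearly independent. Abramovich and Silverman (1998) obtain positive results for what amounts to prewhitening, for homogeneous operators. Kotekal and Gao (2023) take up the warning of Johnstone and Silverman and find the minimax rate for sparse vectors in equicorrelated noise. The closest negative result we know is that of Kelner *et al.* (2021), who construct ill-conditioned regression designs for which no preconditioning makes the lasso sample-efficient. It too rests on a conflict between conditioning and sparsity. Here the noise is stationary and may be arbitrarily close to white, and the rates are matched by upper bounds. We know of no earlier lower bound for (1) that covers all whitening transformations. Our main tool is the restricted isometry property of random sets of frequencies (Candès and Tao, 2006; Rudelson and Vershynin, 2008), with the logarithmic factors recently obtained by Burstein *et al.* (2026).

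## 2 Shrinkage estimators for correlated noise

### 2.1 Basic definitions and notation

Throughout, $n\ge4$ is a power of 2 and indices are read modulo $n$. We write $\tau_t$ for translation by $t$, $\Delta$ for the first difference, and $\|\cdot\|$ for the Euclidean or operator norm. The risk is $R(\hat f,f)=E\|\hat f-f\|^2$, without division by $n$.

For $\omega\in\Omega_n=(2\pi/n)\mathbb Z_n$, put $\phi_\omega=n^{-1/2}(e^{iv\omega})_v$ and $\tilde x(\omega)=\phi_\omega^*x$. The *symbol* of a circulant matrix is its eigenvalue at $\phi_\omega$, as a function of $\omega$. The symbol of $\Gamma$ is the spectral density $g$.

Fix $\kappa>1$, and let $\mathcal G$ be the set of circulant covariances with $1\le g\le\kappa$. These satisfy the conditions (11) and (13) of Johnstone and Silverman. Let $\mathcal A_p\subset\mathcal G$ consist of the autoregressions of order at most $p$, for which
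$$1/g(\omega)=\Big|\sum_{h=0}^pa_he^{ih\omega}\Big|^2$$
with real $a_h$. If $A$ denotes circular convolution with $(a_h)$, then $A\Gamma A^T=I$ and $\|A\|\le1$.

For $\lambda\ge1$, let $\mathcal E_\lambda(\Gamma)$ be the class of estimators
$$\hat f=B^{-1}D(Y)BY,\qquad I\preceq B\Gamma B^T\preceq\lambda I.\tag{2}$$
Here $B$ is any non-random real $n\times n$ matrix satisfying the constraint, and it may depend on $\Gamma$ and on the class of signals. The matrix $D(Y)$ is diagonal, and its entries are arbitrary measurable functions of the whole of $Y$ with values in $[0,1]$. Thus hard, soft and block thresholding are allowed, with thresholds chosen from the data in any way. The constraint on $B$ is equivalent to
$$\Gamma^{-1}\preceq B^TB\preceq\lambda\Gamma^{-1},\tag{3}$$
so $\|B\|^2\le\lambda$. The case $\lambda=1$ is exact whitening followed by shrinkage in any orthonormal basis.

Positive constants $c$ and $C$ may change from line to line. They may depend on $\kappa$ and $\lambda$, and on the parameters $m,r,\alpha$ introduced below, but on nothing else.

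### 2.2 Risk and ideal risk

Define $\rho(x)=\sum_i(x_i^2\wedge1)$. Then $\rho(x+y)\le2\rho(x)+2\rho(y)$. If $x'$ retains only the entries of $x$ that exceed 1 in modulus, then
$$x'\text{ has at most }\rho(x)\text{ non-zero entries},\qquad\|x-x'\|^2\le\rho(x).\tag{4}$$

Theorem 1 of Johnstone and Silverman, which extends Donoho and Johnstone (1994), is as follows. If $X\sim N(\theta,V)$, then soft thresholding each $X_i$ at $(2V_{ii}\log n)^{1/2}$ has risk at most $(1+2\log n)\{n^{-1}\operatorname{tr}V+\sum(\theta_i^2\wedge V_{ii})\}$. Apply this rule to $BY$ and transform back. If $\Gamma\in\mathcal G$, and $B$ is either orthogonal or an exact whitening, we obtain
$$R(\hat f,f)\le\kappa(1+2\log n)\{1+\rho(Bf)\}.\tag{5}$$

Let $\mathcal W$ be a periodic orthogonal wavelet transform. The choice $B=\mathcal W$ gives the level-dependent estimator $\hat f^{\rm LD}\in\mathcal E_\kappa(\Gamma)$. The choice $B=\mathcal WA$ gives the prewhitened estimator $\hat f^{\rm PW}\in\mathcal E_1(\Gamma)$.

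In the other direction we have a version of the familiar fact that shrinkage cannot do much better than the ideal risk.

**Lemma 1** *If $\Gamma\in\mathcal G$, every estimator (2) satisfies $R(\hat f,f)\ge\lambda^{-1}\Phi(-1)\rho(Bf)$ for all $f$, where $\Phi$ is the standard normal distribution function.*

**Proof.** Let $\mu=Bf$ and suppose that $\mu_i\ge0$, the other case being symmetric. Since $(Be)_i$ has variance at least 1, it is below $-1$ with probability at least $\Phi(-1)$. On this event $(B\hat f)_i\le(\mu_i-1)_+$, so the error in this coordinate is at least $\mu_i\wedge1$. Sum over $i$ and use $\|B\|^2\le\lambda$. ∎

### 2.3 Three measures of performance

Let $\mathcal H$ be the Haar transform. For $\Gamma\in\mathcal G$, the Johnstone–Silverman benchmark risk in this basis is within a factor $\kappa$ of $1+\rho(\mathcal Hf)$. Let $\mathcal J$ be the set of indicators of arcs with length between $n/4$ and $3n/4$. For an integer $m\ge1$ and $1\le r\le2$, define the Sobolev ball
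$$\mathcal F=\{f:\|\Delta^mf\|_r\le n^{1/r-m}\},\qquad\nu=2/r-1\in[0,1].$$
The case $m=r=1$ is bounded variation. With each of three criteria $M$ we associate a rate $\Psi$.

| Criterion $M(\hat f)$ | Rate $\Psi(n,p)$ |
|---|---|
| $M_1=\sup_{f\in\mathbb R^n}R(\hat f,f)/\{1+\rho(\mathcal Hf)\}$ | $p$ |
| $M_2=\sup_{f\in\mathcal J}R(\hat f,f)$ | $p^{1/2}$ |
| $M_3=\sup_{f\in\mathcal F}R(\hat f,f)$ | $\max\{n^{1/(2m+1)},\,(n^{1-\nu}p^\nu)^{1/(2m+1-\nu)}\}$ |

In the last row, $\Psi=n/\min\{k_0,k_1(p)\}$, where
$$k_0=n^{2m/(2m+1)},\qquad k_1(p)=(n^{2m}p^{-\nu})^{1/(2m+1-\nu)}.$$
At $p=1$ this is the usual minimax rate, and at $p=n$ it is the minimax rate among linear estimators (compare Donoho and Johnstone, 1998).

We take $\mathcal W=\mathcal H$ for $M_1$ and $M_2$, and the Daubechies transform with $m$ vanishing moments for $M_3$.

## 3 Risk of the prewhitened estimator

**Theorem 1** *For each of the three criteria and $1\le p\le n$,*
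$$\sup_{\Gamma\in\mathcal A_p}M(\hat f^{\rm PW})\le C\,\Psi(n,p)\log^2n,\qquad\sup_{\Gamma\in\mathcal G}M(\hat f^{\rm LD})\le C\,\Psi(n,1)\log^2n.$$

The second bound is a standard consequence of (5), and is included for comparison.

**Proof.** By (5) it suffices to bound $\rho(\mathcal WAf)$. The second assertion follows from the same calculation with $A=I$ and $p=1$. For the first two criteria take $m=r=1$.

The scaling coefficient contributes at most 1. The other coefficients occur at scales $k=2,4,\dots,n$. The discrete wavelet at scale $k$ has unit norm and support of length at most $Ck$, and before periodisation it annihilates polynomials of degree less than $m$. Summing by parts $m$ times, we can write the $n/k$ coefficients of $Af$ at this scale as $X^TAu$, where $u=\Delta^mf$. The columns of $X$ are the translates, by multiples of $k$, of a vector $\chi$ supported on an arc of length at most $Ck$, with $\|\chi\|\le Ck^m$ and $\|\Delta\chi\|\le Ck^{m-1}$. The supports have bounded overlap, so $\|X\|\le Ck^m$ and $\|\Delta X\|\le Ck^{m-1}$.

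Let $y=A^TXz$ with $\|z\|=1$. Since $A^T$ is a contraction commuting with $\Delta$,
$$\|y\|\le Ck^m,\qquad\|y\|_\infty\le k^{-1/2}\|y\|+k^{1/2}\|\Delta y\|\le Ck^{m-1/2}.$$
The norm of $y$ with exponent conjugate to $r$ is at most $\|y\|^{1-\nu}\|y\|_\infty^\nu$. By duality,
$$\|X^TAx\|^2\le Ck^{2m-\nu}\|x\|_r^2\qquad\text{for all }x.$$

Divide the coefficients at scale $k$ into consecutive runs of length $N=\lceil p/k\rceil$, the last possibly shorter. Each run depends only on the restriction $u'$ of $u$ to an arc of length at most $CNk$, and each point lies in at most $C$ of these arcs. The run contributes to $\rho(\mathcal WAf)$ at most
$$\min\{N,\ Ck^{2m-\nu}\|u'\|_r^2\}.\tag{6}$$

*First criterion.* By (4), $f=f'+f''$, where $f'$ is a combination of at most $\rho(\mathcal Hf)$ Haar vectors and $\|f''\|^2\le\rho(\mathcal Hf)$. The signal $f'$ has at most $3\rho(\mathcal Hf)$ jumps, and each affects at most $CN$ coefficients at scale $k$. Summing over scales gives $\rho(\mathcal WAf)\le2+C(p+\log n)\rho(\mathcal Hf)$.

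*Second criterion.* Here $u$ has two non-zero entries, both of modulus 1. By (6), scale $k$ contributes at most $C\min(1+p/k,k)$. The total is at most $C(p^{1/2}+\log n)$.

*Third criterion.* Apply $\min(a,b)\le a^{1-r/2}b^{r/2}$ to (6) and sum over the runs. Since there are only $n/k$ coefficients at scale $k$, that scale contributes at most
$$C\,\frac nk\min\Big\{1,\ \big(N^\nu k^{2m+1}n^{-2m}\big)^{r/2}\Big\}.$$
The expression in round brackets is at most $2\max\{(k/k_0)^{2m+1},(k/k_1(p))^{2m+1-\nu}\}$. Also $(2m+1-\nu)r/2\ge1$. Hence each scale contributes at most $C\Psi(n,p)$, and there are $\log_2n$ scales. ∎

## 4 A lower bound for every decorrelating transformation

### 4.1 The main theorem

Write $\ell_p=\log p\,\log\log p$.

**Theorem 2** *Fix $1\le\lambda<\kappa$. For every $p\ge p_0(\kappa,\lambda)$ there is an autoregressive spectral density $g$ of order at most $p$, with $1\le g\le\kappa$, such that the following statements hold for every $n\ge p$ and every $\hat f\in\mathcal E_\lambda(\Gamma)$.*

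*(i) If $f$ vanishes outside $k\le cp/\ell_p$ consecutive points, then*
$$\frac1n\sum_{t}R(\hat f,\tau_tf)\ge c\min\Big\{\|f\|^2,\ \frac p{k\ell_p}\Big\}.$$

*(ii) For each of the three criteria, $M(\hat f)\ge c\,\Psi(n,p)/\ell_p$.*

Combining the two theorems, for $1\le\lambda<\kappa$ and $p_0\le p\le n$ we have
$$c\,\frac{\Psi(n,p)}{\ell_p}\ \le\ \sup_{\Gamma\in\mathcal A_p}\ \inf_{\hat f\in\mathcal E_\lambda(\Gamma)}M(\hat f)\ \le\ C\,\Psi(n,p)\log^2n.\tag{7}$$
At $\lambda=\kappa$ the class contains $\hat f^{\rm LD}$, and the middle quantity is at most $C\Psi(n,1)\log^2n$. In the worst case, therefore, any fixed improvement in conditioning costs as much as complete whitening, up to logarithmic factors.

### 4.2 Specifying a suitable noise process

We need a pattern of signs on the frequencies which no sparse vector can follow.

**Lemma 2** *There is an absolute constant $C_0\ge1$ with the following property. Let $P\ge2$ be a power of 2, let $0<\delta\le\frac12$, and put*
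$$\Lambda=\delta^{-4}\log(12P),\qquad s=P/(C_0\Lambda\log\Lambda).$$
*Then there are signs $\epsilon_j=\epsilon_{-j}$, $j\in\mathbb Z_P$, such that*
$$\Big|\sum_j\epsilon_j|\tilde z(2\pi j/P)|^2\Big|\le\delta\|z\|^2$$
*for every $z\in\mathbb C^P$ with at most $s$ non-zero entries.*

This is a version for symmetric signs of the restricted isometry bound of Burstein *et al.* (2026), and we claim no novelty for it. For completeness it is proved in Section 4.3, using a relative entropy potential, as they do, and the decomposition by size of Haviv and Regev (2017).

Given these signs, let $S(\omega)=\epsilon_j$ for $|\omega-2\pi j/P|<\pi/P$. Let $\zeta(\omega)=\epsilon_j$ for $|\omega-2\pi j/P|\le\pi/(2P)$, and $\zeta(\omega)=0$ elsewhere. Let $U$ be the Fejér mean of $S$ of degree $p$, an even trigonometric polynomial. The Fejér kernel is at most $\pi^2/(p\omega^2)$ on $[-\pi,\pi]$, so its normalised mass outside $|\omega|<\pi/(2P)$ is at most $2P/p$. Consequently
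$$|U|\le1,\qquad|U-\zeta|\le4P/p\quad\text{wherever }\zeta\ne0.\tag{8}$$
Define
$$\frac1g=\frac{1+U}2+\frac{1-U}{2\kappa}.\tag{9}$$
Then $1\le g\le\kappa$, and $g$ is autoregressive of order at most $p$ by the Fejér–Riesz theorem. The values of $P$ and $\delta$ are chosen in Section 4.4.

For $n\ge P$, let $T$ be the $n\times n$ circulant matrix with symbol $\zeta$. It is real and symmetric, and $\|T\|\le1$.

### 4.3 Some key lemmas

**Proof of Lemma 2.** The quadratic form has a real symmetric matrix, so it suffices to treat real unit vectors $z$. Let $b$ range over the real orthonormal Fourier basis, whose entries are bounded by $(2/P)^{1/2}$. The form equals $\sum_b\epsilon(b)\langle z,b\rangle^2$, where a sine and cosine of the same frequency share a sign. Put $K=P/(2s)$ and $y_b=K^{1/2}\langle z,b\rangle$, so that $\|y\|^2=K$.

Since $\|z\|_1\le\sqrt s$, we can define a probability distribution $\mu$ and functions $\chi_b$ on $\mathbb Z_P\times\{+,-\}$ by
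$$\mu(v,\pm)=\frac{(\pm z_v)_+}{\sqrt s}+\frac{1-\|z\|_1/\sqrt s}{2P},\qquad\chi_b(v,\pm)=\pm(P/2)^{1/2}b_v.$$
Then $|\chi_b|\le1$ and $E_\mu\chi_b=y_b$. The relative entropy of $\mu$ with respect to the uniform distribution is at most $\log(2P\sum\mu^2)\le D$, where $D=\log(8K+2)$.

*Encoding.* Start with $q$ uniform, and run stages $l=1,2,\dots$. In stage $l$, as long as some $b$ and sign $\sigma$ satisfy $\sigma(y_b-E_q\chi_b)>2^{-l}$, multiply $q$ by $\exp(2^{-l}\sigma\chi_b)$ and renormalise. By Hoeffding's lemma each update reduces ${\rm KL}(\mu\|q)$ by at least $4^{-l}/2$. The numbers $m_l$ of updates therefore satisfy $\sum4^{-l}m_l\le2D$. Let $y^l_b=E_q\chi_b$ at the end of stage $l$, with $y^0=0$. Then $\|y-y^l\|_\infty\le2^{-l}$.

Record every pair $(b,\sigma)$ used, and a marker at the end of each stage. The record through stage $l$ is a word of length $N_l=\sum_{i\le l}(m_i+1)$ in an alphabet of at most $3P$ letters. It determines $y^1,\dots,y^l$, and
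$$\sum_l4^{-l}N_l\le\tfrac43(2D+\tfrac13)\le4D.\tag{10}$$

*Decomposition.* Put $\beta=\delta/12$. Set $h^l_b=(y^l_b)^2$ if $l$ is the first stage at which $|y_b^l|\ge2^{-l}/\beta$, and $h_b^l=0$ otherwise. There is such a stage exactly when $y_b\neq0$. At that stage
$$|y_b-y_b^l|\le\beta|y_b^l|,\qquad|y_b^l|\le|y_b^{l-1}|+3\cdot2^{-l}\le5\cdot2^{-l}/\beta.$$
It follows that
$$\sum_l\|h^l\|_1\le2K,\qquad\sum_b\Big|y_b^2-\sum_lh_b^l\Big|\le6\beta K,\qquad\|h^l\|\le\frac{5\cdot2^{-l}}\beta\|h^l\|_1^{1/2}.\tag{11}$$

*Choice of signs.* Take independent random signs for the distinct frequencies. For fixed $h$, Hoeffding's inequality gives $|\sum\epsilon(b)h_b|\le2\|h\|\{N\log(12P)\}^{1/2}$ except with probability at most $2(12P)^{-N}$. Each $h^l$ is a function of its word alone, and $\sum_{N\ge1}2(3P)^N(12P)^{-N}<1$. So for some choice of signs this inequality holds with $h=h^l$ and $N=N_l$, simultaneously for all $z$ and $l$. By (10), (11) and the Cauchy–Schwarz inequality,
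$$\frac1K\Big|\sum_b\epsilon(b)y_b^2\Big|\le6\beta+\frac{30}\beta\Big\{\frac{D\log(12P)}K\Big\}^{1/2}=\frac\delta2+360\,\delta\Big(\frac{D\Lambda}K\Big)^{1/2}.$$
Since $K=\frac12C_0\Lambda\log\Lambda$, this is at most $\delta$ when $C_0$ is large enough. ∎

The next lemma transfers this property from length $P$ to length $n$.

**Lemma 3** *If $x,y\in\mathbb R^n$ vanish outside a common set of at most $s$ points, then $|x^TTy|\le\delta\|x\|\|y\|$. If $f$ vanishes outside at most $s$ consecutive points, then $\sum_\omega|\zeta(\omega)||\tilde f(\omega)|^2\ge\frac12\|f\|^2$.*

**Proof.** The support of $\zeta$ in $\Omega_n$ is the disjoint union of the cosets $\theta+\Omega_P$, for $\theta\in\Omega_n$ with $|\theta|\le\pi/(2P)$. There are $2\lfloor n/(4P)\rfloor+1$ of them, which is at least $n/(2P)$ because $n/P$ is a power of 2. For such a $\theta$, define $z\in\mathbb C^P$ by
$$z_w=(P/n)^{1/2}\sum_{v\equiv w\ ({\rm mod}\ P)}x_ve^{-iv\theta}.$$
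Then $\tilde z(2\pi j/P)=\tilde x(\theta+2\pi j/P)$, and $z$ has at most $s$ non-zero entries. Applying Lemma 2 and summing over the cosets gives $|x^TTx|\le\delta\|x\|^2$. Hence every principal submatrix of $T$ of order at most $s$ has norm at most $\delta$, which is the first assertion.

When $x=f$, each sum defining $z_w$ has at most one non-zero term. Every coset therefore carries energy exactly $(P/n)\|f\|^2$, and the second assertion follows. ∎

We now come to the central step. Given $B$ and $f$, define $w_i\in\mathbb R^n$ by $w_i(t)=(B\tau_tf)_i$. This is the response of coordinate $i$ as the signal moves.

**Lemma 4** *Suppose that $\|B\|^2\le\lambda$ with $\lambda\ge1$, that $f$ has at most $k$ non-zero entries, and that*
$$\sum_\omega\zeta(\omega)|\tilde f(\omega)|^2\|B\phi_\omega\|^2\ge3\lambda\delta\|f\|^2.\tag{12}$$
*Then*
$$\frac1n\sum_i\{\rho(w_i)\wedge s\}\ge\delta^2\min\{\|f\|^2,\ s/k\}.\tag{13}$$

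**Proof.** Let $F$ be the circulant matrix with columns $\tau_tf$, so that the $w_i$ are the rows of $BF$. Then $\sum_iw_i^TTw_i=\operatorname{tr}(BFTF^TB^T)$. As $FTF^T$ has symbol $n\zeta|\tilde f|^2$, this trace is $n$ times the left side of (12). Also $\|F\|\le\|f\|_1\le\sqrt k\|f\|$, and so
$$\|w_i\|^2\le\lambda k\|f\|^2,\qquad\sum_i\|w_i\|^2\le\lambda n\|f\|^2.$$

If $\rho(w_i)>s$, we use only $w_i^TTw_i\le\lambda k\|f\|^2$. Otherwise split $w=w_i$ as in (4). By Lemma 3,
$$w^TTw=w'^TTw'+(w-w')^TT(w+w')\le\delta\|w\|^2+2\rho(w)^{1/2}\|w\|\le2\delta\|w\|^2+\rho(w)/\delta.$$
Adding over all the rows,
$$3\lambda\delta n\|f\|^2\le2\lambda\delta n\|f\|^2+\max\Big\{\frac1\delta,\frac{\lambda k\|f\|^2}s\Big\}\sum_i\{\rho(w_i)\wedge s\}.$$
Rearranging gives (13). ∎

Since $\sum_i\rho(w_i)=\sum_t\rho(B\tau_tf)$, inequality (13) and Lemma 1 imply that an estimator (2) satisfies
$$\frac1n\sum_tR(\hat f,\tau_tf)\ge c\,\delta^2\min\{\|f\|^2,s/k\}.\tag{14}$$
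The truncation at $s$ in (13) will allow the losses from about $n/s$ separate bumps to be added.

**Lemma 5** *Let $\Gamma\in\mathcal G$, $\hat f\in\mathcal E_\lambda(\Gamma)$ and $16\le s\le n$. Suppose that the matrix $B$ of $\hat f$ satisfies (13) whenever $f$ vanishes outside $k\le s/2$ consecutive points. Then $M(\hat f)\ge c\,\delta^2\Psi(n,s)$ for each of the three criteria.*

**Proof.** *First criterion.* Take $f=\sqrt s\,(1,-1,0,\dots,0)$. By (14) the average risk of its translates is at least $c\delta^2s$. Each Haar vector has at most three jumps, so it is orthogonal to all but three translates. The average of $1+\rho(\mathcal H\tau_tf)$ is thus at most 4.

*Second criterion.* Apply (13) to the indicator $f$ of $\lfloor\sqrt s\rfloor$ consecutive points. For some $t$ we have $\rho(B\tau_tf)\ge\delta^2\lfloor\sqrt s\rfloor$. Now $\tau_tf$ is the difference of two members of $\mathcal J$, and one of them, $h$ say, has $\rho(Bh)\ge\frac14\rho(B\tau_tf)$. Apply Lemma 1.

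*Third criterion.* Fix a smooth function $\varphi$, supported in $(0,1)$ and equal to 1 on $[\frac14,\frac34]$. Divide the circle into $J$ equal arcs, where $J$ is a power of 2, and let $2\le k\le n/J$. Put $f_v=a\varphi(v/k)$ for $0\le v<n$, and
$$h=\sum_{j=1}^J\xi_j\tau_{t_j}f,$$
where the $\xi_j$ are independent random signs and $t_j$ lies in arc $j$. The summands and their differences have bounded overlap, so $\|\Delta^mh\|_r\le C(Jk)^{1/r}ak^{-m}$. We can therefore choose $a$ so that $h$ always belongs to $\mathcal F$ and
$$\|f\|^2\asymp\{n/(Jk)\}^{1+\nu}k^{2m+1}n^{-2m}.\tag{15}$$

If $s<4k_0$, then $\Psi(n,s)\le Cn/k_0$ and the usual hypercube argument suffices. Take $k$ to be a power of 2 comparable to $k_0$, with $J=n/k$ and $t_j$ the left end of arc $j$. The bumps are disjoint and have norm of order 1. Since $\Gamma\succeq I$, the data can be produced by adding independent noise to data with white noise. In white noise the Bayes risk is at least $c$ for each bump, so every estimator has $M_3\ge cn/k_0$.

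If $s\ge4k_0$, choose $J$ with $s\le n/J<2s$, and take $k=\lceil k_1(s)\rceil$. Then $1<k_1(s)\le k_0$, so $2\le k\le s/2$, and (15) gives $\|f\|^2\asymp s/k$. Draw the $t_j$ independently and uniformly from their arcs.

Conditionally on the $t_j$, the coordinate $(Bh)_i=\sum_j\xi_jw_i(t_j)$ has variance $V=\sum_jw_i(t_j)^2$ and fourth moment at most $3V^2$. By the Paley–Zygmund inequality its square is at least $V/2$ with probability at least $1/12$. Also $V\wedge1\ge1-\prod_j\{1-(w_i(t_j)^2\wedge1)\}$. Taking expectations, and using $s\le n/J$,
$$E\{(Bh)_i^2\wedge1\}\ge\frac1{24}\big\{1-e^{-J\rho(w_i)/n}\big\}\ge\frac J{48n}\{\rho(w_i)\wedge s\}.$$
By (13), $E\rho(Bh)\ge c\delta^2Js/k\ge c\delta^2\Psi(n,s)$. Lemma 1 completes the proof. ∎

### 4.4 Completion of the proof

Put $d=1-\lambda/\kappa$ and $\delta=d/(32\kappa)$. Let $P$ be the largest power of 2 not exceeding $4\delta p$, and define $g$ by (9). For large $p$ we have $s\asymp p/\ell_p$ and $16\le s\le P\le p\le n$.

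By (8), $|U-\zeta|\le d/(2\kappa)$ wherever $\zeta\ne0$. Hence (3) and (9) give
$$\|B\phi_\omega\|^2\ge\frac1{g(\omega)}\ge1-\frac d4\quad\text{if }\zeta(\omega)=1,\qquad\|B\phi_\omega\|^2\le\frac\lambda{g(\omega)}\le1-\frac{3d}4\quad\text{if }\zeta(\omega)=-1.$$

Let $f$ vanish outside at most $s$ consecutive points, and let $E_\pm$ be the sum of $|\tilde f(\omega)|^2$ over $\{\zeta=\pm1\}$. By Lemma 3, $|E_+-E_-|\le\delta\|f\|^2$ and $E_++E_-\ge\frac12\|f\|^2$. The left side of (12) is therefore at least
$$\Big(1-\frac d2\Big)(E_+-E_-)+\frac d4(E_++E_-)\ge\Big(\frac d8-\delta\Big)\|f\|^2=(4\kappa-1)\delta\|f\|^2\ge3\lambda\delta\|f\|^2.$$
Thus Lemma 4 applies, and part (i) of Theorem 2 follows from (14). Part (ii) follows from Lemma 5, because $\Psi(n,s)\ge(s/p)\Psi(n,p)$. ∎

## 5 Results for other noise processes

The two theorems of this section concern exact whitening, $\lambda=1$.

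### 5.1 A single spectral density

To obtain the linear rates from Theorem 2 we must let the noise vary with $n$. The framework of Johnstone and Silverman permits this, but it can be avoided.

**Theorem 3** *For every $\kappa>1$ there is a continuous spectral density $g$, with $1\le g\le\kappa$ and not depending on $n$, such that for each of the three criteria*
$$\inf_{\hat f\in\mathcal E_1(\Gamma)}M(\hat f)\ge n^{-o(1)}\,\Psi(n,n)\qquad\text{as }n\to\infty.$$

**Proof.** Put $q_0=(1+\kappa^{-1})/2$ and $\eta=(1-\kappa^{-1})/2$. For $j\ge1$ let
$$\eta_j=20^{-j}\eta,\qquad\delta_j=\eta_j/25,\qquad P_j=2^{j^3},\qquad p_j=8P_j.$$
Construct $s_j,\zeta_j,U_j$ as in Section 4.2, so that $\zeta_jU_j\ge|\zeta_j|/2$ by (8). Define $1/g=q_0+\sum_j\eta_jU_j$. The series converges uniformly, and all its partial sums lie in $[\kappa^{-1},1]$.

Given $n$, choose $j$ with $P_j\le n<P_{j+1}$. We have $s_j=2^{j^3-O(j)}$. Hence $s_j=n^{1-o(1)}$ and $\delta_j=n^{-o(1)}$, and $4p_{j-1}\le s_j$ for large $n$.

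Let $f$ vanish outside at most $s_j/2$ consecutive points. For an exact whitening $\|B\phi_\omega\|^2=1/g(\omega)$, and the left side of (12), with $\zeta=\zeta_j$, splits into three parts.

The terms of $1/g$ before the $j$th are the symbol of a contraction $Q$ of bandwidth $p_{j-1}$. Both $f$ and $Qf$ vanish outside a common set of at most $s_j$ points, so by Lemma 3 these terms contribute at least $-\delta_j\|f\|^2$. The $j$th term contributes at least $\eta_j\|f\|^2/4$, again by Lemma 3. The later terms contribute at least $-\eta_j\|f\|^2/19$.

The total is at least $3\delta_j\|f\|^2$. Lemmas 4 and 5 now give $M(\hat f)\ge c\delta_j^2\Psi(n,s_j)$. ∎

### 5.2 Rapidly decaying correlations

Let $\mathcal D_\alpha$ consist of those $\Gamma\in\mathcal G$ whose autocovariances satisfy $|\gamma_h|\le h^{-\alpha}$ for $1\le h\le n/2$. For $\alpha>1$ the dependence is short-range, in that the autocovariances are uniformly absolutely summable. Write
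$$M_i^*(\alpha)=\sup_{\Gamma\in\mathcal D_\alpha}\ \inf_{\hat f\in\mathcal E_1(\Gamma)}M_i(\hat f).$$

**Theorem 4** *For all sufficiently large $n$:*

*(i) if $\alpha\ge1$, then $M_1^*(\alpha)\ge c\,n^{1/(4\alpha+1)}/\log^2n$;*

*(ii) if $1\le\alpha<3/2$, then $M_2^*(\alpha)\ge c\,n^{(3-2\alpha)/7}/\log n$;*

*(iii) if $\alpha\ge3/2$, then $M_2^*(\alpha)\le C\log^2n$.*

Thus no polynomial rate of decay guarantees a logarithmic oracle inequality after exact whitening. For step functions, since the classes $\mathcal D_\alpha$ are nested, the critical rate is exactly $h^{-3/2}$.

The lower bounds use the counting of sign patterns, as in Alon *et al.* (1985). We apply it to a submatrix with distinct lags, a device related to that of Goldreich and Tal (2018). We need the theorem of Warren (1968): if $K\ge N$, then $K$ real polynomials of degree at most 2 in $N$ variables take at most $(8eK/N)^N$ patterns of strict signs.

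**Proof.** Let $L$ be a large integer and $b=\lfloor L/\{3\log_2(8eL^2)\}\rfloor$. Consider $2L$ vectors $x_1,\dots,x_L,y_0,\dots,y_{L-1}$, each with at most $b$ non-zero entries. After relabelling coordinates they lie in $\mathbb R^N$, where $N=2Lb$. There are at most $N^N$ ways of assigning to each vector a set of $b$ coordinates containing its support. For each assignment, the $L^2$ inner products $\langle x_i,y_j\rangle$ are polynomials of degree at most 2 in $N$ variables.

Altogether these inner products take at most $(8eL^2)^N<2^{L^2}$ patterns of strict signs. We can therefore fix signs $\xi_1,\dots,\xi_{L^2}$ such that no such vectors satisfy
$$\operatorname{sgn}\langle x_i,y_j\rangle=\xi_{i+Lj}\qquad\text{for all }i,j.\tag{16}$$

Let $k\ge1$ be an integer with $H=3kL^2<n/2$, and put $\theta=c_1H^{-\alpha}$. Let $Z$ be the symmetric circulant matrix with entry $\theta\xi_l$ at every lag $h$ such that $\big||h|-2kl\big|<k$, for $1\le l\le L^2$, and with zeros elsewhere. With $q_0$ and $\eta$ as in the last proof, set $\Gamma^{-1}=q_0(I+Z)$.

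For small $c_1$ the absolute row sums of $Z$ are at most $2H\theta\le\eta<\frac12$, so $\Gamma\in\mathcal G$. The entries of $Z^j$ are at most $2^{1-j}\theta$ in modulus, and vanish beyond lag $jH$. The Neumann series then gives $|\gamma_h|\le8\theta\,2^{-h/H}$ for $1\le h\le n/2$. So $\Gamma\in\mathcal D_\alpha$ if $c_1=c_1(\alpha,\kappa)$ is small enough.

Let $f$ equal $a>0$ on $k$ consecutive points and vanish elsewhere, and suppose that
$$a^2k^3\theta^2>16L.\tag{17}$$
For any $B$ with $B^TB=\Gamma^{-1}$, the vectors $x_i=B\tau_{-2ki}f$ and $y_j=B\tau_{2kLj}f$ have norms at most $a\sqrt k$, and
$$\langle x_i,y_j\rangle=q_0a^2k^2\theta\,\xi_{i+Lj}.$$
If they all had $\rho\le b$, truncating them as in (4) would change each inner product by at most $2a\sqrt{kb}$. By (17), and since $q_0>\frac12$, the signs would not change. The truncated vectors would then satisfy (16), which is impossible. Hence
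$$\max_t\rho(B\tau_tf)>b\ge cL/\log L.$$

For (i), take $k=1$, $a=\sqrt n$ and $L=\lfloor cn^{1/(4\alpha+1)}\rfloor$. Then (17) holds for small $c$. Each translate of $f$ has at most $1+\log_2n$ non-zero Haar coefficients, and Lemma 1 gives the result.

For (ii), take $a=1$, $L=\lfloor cn^{(3-2\alpha)/7}\rfloor$ and $k=\lfloor n/(7L^2)\rfloor$. Then $k^3\theta^2$ is of order $n^{3-2\alpha}L^{-6}$, so (17) again holds for small $c$. Write $\tau_tf$ as the difference of two members of $\mathcal J$, and argue as in Lemma 5.

For (iii), let $\Gamma\in\mathcal D_\alpha$. For $\omega\in\Omega_n$ with $|\omega|\le\pi$,
$$|g(\omega)-g(0)|\le2\sum_{h\ge1}h^{-3/2}\min(2,h|\omega|)\le C|\omega|^{1/2}.$$
Every $f\in\mathcal J$ has $|\tilde f(\omega)|^2\le\pi^2/(n\omega^2)$. Since $g\ge1$,
$$\|\Gamma^{-1/2}f-g(0)^{-1/2}f\|^2\le C\sum_{\omega\ne0}\frac1{n|\omega|}\le C\log n.$$
As $f$ has $O(\log n)$ non-zero Haar coefficients, $\rho(\mathcal H\Gamma^{-1/2}f)\le C\log n$. Apply (5) with $B=\mathcal H\Gamma^{-1/2}$. ∎

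### 5.3 Conclusions and remarks

For well-conditioned stationary noise, the correlation that level-dependent thresholding leaves among the coefficients cannot in general be reduced by a change of basis without losing spatial adaptivity. Inequality (7) measures the loss. Over a Sobolev ball with $r<2$, prewhitening keeps the minimax rate, up to logarithms, as long as the autoregressive order is below the optimal bandwidth $k_0$. Beyond that point its worst-case rate deteriorates to the linear one. For bounded variation the rate is $\max(n^{1/3},p^{1/2})$.

The results also apply to deconvolution. If $Af$ is observed in white noise, then applying $A^{-1}$ gives model (1). The estimator $\hat f^{\rm LD}$ corresponds to the wavelet–vaguelette method of Donoho (1995), and $\hat f^{\rm PW}$ to the vaguelette–wavelet method of Abramovich and Silverman (1998). Theorem 3 separates the two by a power of $n$ for a convolution arbitrarily close to the identity, whatever orthonormal basis is used on the observations.

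The lower bounds concern shrinkage in a single basis chosen before the data are seen. They do not cover redundant transforms, or penalised regression that whitens the data but keeps its penalty in the original wavelet domain. We have not treated badly conditioned spectra, for which other bases can be better than wavelets (Kalifa and Mallat, 2003). The exact logarithmic factors in (7), and the exact exponents in parts (i) and (ii) of Theorem 4, are not determined here.
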